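\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Example}{Example}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\br}{\mathbf{r}}
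\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\TT}{\bbM^{\rm TT}}
\newcommand{\Tuc}{\bbM^{\rm Tuc}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{Optimal Constants in Low-rank Matrix and Tensor Perturbation Bounds via a Staircase Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Luo, Han and Zhang bounded the error of the truncated SVD of a perturbed rank-$r$ matrix by an absolute constant times the norm of the best rank-$r$ approximation of the perturbation. We ask how small this constant can be, uniformly over dimensions and ranks, if any estimator is allowed and computational cost is ignored. For matrices in Schatten-$q$ norm, $2\le q<\infty$, the answer is exactly $2$. For tensors of order $d$ in Frobenius norm, no absolute constant exists, even at rank two. The optimal constant for tensor trains is exactly $\sqrt{2d}$ for even $d$, and lies between $\sqrt{2d-1}$ and $\sqrt{2d}$ for odd $d$. The best low-rank approximation is not optimal for even $d$, where it needs at least $\sqrt{5d/2}$. For the Tucker format, the optimal constant lies between $\sqrt d$ and $\sqrt d+5$. The tensor lower bounds come from a construction that places many estimation problems in one tensor, so that their squared errors add up while their noise levels do not.
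\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\cA\in\bbR^{p_1\times\cdots\times p_d}$, $d\ge2$, be an unknown low-rank tensor, observed as
\[
\cB=\cA+\cZ
\]
with an arbitrary perturbation $\cZ$. Write $\cX^{\langle k\rangle}$ for the unfolding of a tensor $\cX$ whose rows are indexed by the first $k$ modes, and $\cX_{(k)}$ for the one whose rows are indexed by mode $k$. Given a vector $\br$ of positive integers, the tensor-train (TT) model \cite{Ose11} and the Tucker model \cite{DDV00} are
\[
\TT_\br=\{\cX:\rank(\cX^{\langle k\rangle})\le r_k,\ 1\le k<d\},\qquad
\Tuc_\br=\{\cX:\rank(\cX_{(k)})\le r_k,\ 1\le k\le d\}.
\]
Let $\bbM$ be either set, and let $\cZ_{\max(\br)}$ be a point of $\bbM$ nearest to $\cZ$ in Frobenius norm. We are interested in estimators $\check\cA=\check\cA(\cB)$ such that
\begin{equation}\label{eq:goal}
\|\check\cA-\cA\|_F\le C\,\|\cZ_{\max(\br)}\|_F\qquad\text{for all }\cA\in\bbM\text{ and all }\cZ.
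\end{equation}
An estimator may use $\br$, and its output need not lie in $\bbM$. The \emph{optimal constant} of a format at order $d$ is the infimum of those $C$ for which \eqref{eq:goal} can be achieved for all dimensions and ranks.

When $d=2$, both models consist of the matrices of rank at most some $r$. For this case Luo, Han and Zhang \cite{LHZ21} proved that the truncated SVD $\widehat\A=\B_{\max(r)}$ satisfies, in Schatten-$q$ norm,
\begin{equation}\label{eq:LHZ}
\|\widehat\A-\A\|_q\le\sqrt5\,\|\Z_{\max(r)}\|_q,\qquad 2\le q<\infty.
\end{equation}
They also showed that $\widehat\A$ needs a constant of at least $(2^q+1)^{1/q}$, and that every estimator needs at least $2^{1/q-1}$. The bound \eqref{eq:LHZ} requires no singular value gap, and its constant depends on neither the dimensions nor the rank. Two questions follow. How much can a different estimator lower the constant? Does an absolute constant survive when $d$ grows?

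The closest work on tensors is by Luo, Raskutti, Yuan and Zhang \cite{LRYZ21}. They bound the error of orthogonal iteration in the Tucker model by a multiple of the same quantity $\|\cZ_{\max(\br)}\|_F$, under conditions on signal strength and initialization. Their constant is $13$ at $d=3$, and their deterministic lower bound matches in rate when $d$ is fixed. For tensor trains, \cite{ZZZW22} analyzes orthogonal iteration and gives a minimax lower bound under sub-Gaussian noise, with a constant that depends on $d$. Low-rank tensor approximation under Gaussian noise is studied in \cite{PZ23}, and optimal shrinkage of matrices under random noise in \cite{GD17}. We know of no earlier lower bound on $C$ in \eqref{eq:goal} that grows with $d$ and applies to all estimators. The familiar factors $\sqrt{d-1}$ and $\sqrt d$ for TT-SVD and higher-order SVD concern a different question, namely how well particular algorithms approximate a given tensor.

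Our lower bounds hold even for randomized estimators that know the noise level. They are stated for the minimax error
\[
R(\bbM)=\inf_{\check\cA}\ \sup\Big\{\bbE\|\check\cA(\cA+\cZ)-\cA\|_F:\ \cA\in\bbM,\ \|\cZ_{\max(\br)}\|_F\le1\Big\},
\]
where the expectation is over the randomness of the estimator. Any $C$ in \eqref{eq:goal} is at least $R(\bbM)$. Our main result is the following.

\begin{Theorem}\label{th:main}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] For all dimensions and TT-ranks $\br$, there is an estimator such that
\[
\|\check\cA-\cA\|_F\le\sqrt{2d}\,\|\cZ_{\max(\br)}\|_F\qquad\text{for all }\cA\in\TT_\br\text{ and all }\cZ.
\]
\item[(b)] If $\br=(r,\ldots,r)$ with $r\ge2$, then
\begin{equation}\label{eq:main-lower}
\sup_{p_1,\ldots,p_d}R(\TT_\br)^2\ \ge\ \Big(1-\frac1r\Big)\max\Big\{d,\ \Big(1-\frac2r\Big)\big(d+2\lfloor d/2\rfloor\big)\Big\}.
\end{equation}
\end{enumerate}
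Hence the optimal constant for tensor trains equals $\sqrt{2d}$ if $d$ is even, and lies in $[\sqrt{2d-1},\sqrt{2d}]$ if $d$ is odd.
\end{Theorem}

The rank-dependent factors in \eqref{eq:main-lower} do not involve $d$, so the rank need not be large compared with the order. Part (b) rests on Theorem \ref{th:embed}, which we call the \emph{staircase embedding}. It maps several sparse-vector estimation problems isometrically into a single tensor problem, whose noise level is essentially the maximum of theirs.

We then examine the direct analogue of the truncated SVD, the best approximation $\cB_{\max(\br)}$. For tensor trains of even order its constant lies between $\sqrt{5d/2}$ and $2\sqrt d$ (Theorem \ref{th:best}). It therefore has the right rate in $d$, but misses the optimal constant by a factor of at least $\sqrt5/2$.

The same tools give two further results. For matrices and $2\le q<\infty$, the constants $\sqrt5$ and $2^{1/q-1}$ of \cite{LHZ21} can both be replaced by $2$: the first by changing the estimator, the second in the limit of large dimensions (Theorem \ref{th:matrix}). For the Tucker format, the optimal constant lies in $[\sqrt d,\sqrt d+5]$ (Theorem \ref{th:tucker}). The two formats thus agree at $d=2$ and differ by a factor tending to $\sqrt2$ as $d\to\infty$.

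Section \ref{sec:notation} fixes notation, and Section \ref{sec:proof} proves Theorem \ref{th:main}. Sections \ref{sec:best}, \ref{sec:matrix} and \ref{sec:tucker} treat the best approximation, Schatten norms and the Tucker format. Section \ref{sec:discussion} lists what remains open.

\subsection{Notation and Preliminaries}\label{sec:notation}

We write $[n]=\{1,\ldots,n\}$. Vectors and matrices are in boldface and tensors are calligraphic. The number of nonzero entries of $\y$ is $\|\y\|_0$, and $\|\X\|_q$ is the $\ell_q$ norm of the singular values of $\X$. All projections are orthogonal, and $P^\perp=I-P$. An operator on some of the modes is extended by the identity on the others. For a random vector or tensor, $\Var(\cX)=\bbE\|\cX-\bbE\cX\|_F^2$.

Each model $\bbM$ is closed, is invariant under scalar multiplication and contains all rank-one tensors. Therefore
\[
\xi(\cZ):=\|\cZ_{\max(\br)}\|_F=\max\{\langle\cZ,\cX\rangle:\cX\in\bbM,\ \|\cX\|_F\le1\},
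\]
and $\xi$ is a norm. If $P$ is a projection, then $\|P\cZ\|_F^2=\langle\cZ,P\cZ\rangle$, so
\begin{equation}\label{eq:proj}
P\cZ\in\bbM\quad\Longrightarrow\quad\|P\cZ\|_F\le\xi(\cZ).
\end{equation}

The \emph{left projections} of $\cX$ are $P_0=I$ and, for $1\le k<d$, the projection $P_k$ onto the column space of $\cX^{\langle k\rangle}$, acting on the first $k$ modes. They fix $\cX$. They are also nested, $P_kP_{k-1}=P_{k-1}P_k=P_k$, because each column of $\cX^{\langle k\rangle}$ is made up of columns of $\cX^{\langle k-1\rangle}$.

Finally, suppose that a random tensor $\cA$ takes finitely many values, all in $\bbM$, and that a fixed $\cB$ and some $s>0$ satisfy $\xi(\cB-\cA)\le s$ for each of these values. Then
\begin{equation}\label{eq:variance}
R(\bbM)^2\ge\Var(\cA)/s^2.
\end{equation}
To see this, rescale so that $s=1$. Given an estimator with finite worst-case error, let $\cX$ be its mean output on the input $\cB$. By Jensen's inequality its worst-case error is at least $\max_\cA\|\cX-\cA\|_F$, and the square of this maximum is at least $\bbE\|\cX-\cA\|_F^2\ge\Var(\cA)$.

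\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

We begin by stating the embedding used for the lower bound. We then prove two lemmas for the upper bound and deduce Theorem \ref{th:main}. The embedding itself is constructed in Section \ref{sec:embed}.

\begin{Theorem}[Staircase embedding]\label{th:embed}
Let $r\ge2$, $m,N\ge1$, $J\subseteq[m]$ and $d=2m-|J|\ge2$, and consider the TT model with $\br=(r,\ldots,r)$. There are dimensions $p_1,\ldots,p_d$, a linear isometry $\cT:(\bbR^N)^m\to\bbR^{p_1\times\cdots\times p_d}$ and tensors $\cA_\tau(\y)$, $\tau\ge1$, such that the following hold for every $\y=(\y_1,\ldots,\y_m)\in(\bbR^N)^m$.
\begin{enumerate}
\item[(i)] If $\|\y_t\|_2\le1$ for $t\in J$ and $\|\y_t\|_\infty\le r^{-1/2}$ for $t\notin J$, then $\xi(\cT(\y))^2\le r/(r-1)$.
\item[(ii)] If $\|\y_t\|_0\le r-2$ for all $t\notin J$, then $\cA_\tau(\y)\in\TT_\br$.
\item[(iii)] $\cA_\tau(\y)-\cA_\tau(\mathbf0)\to\cT(\y)$ as $\tau\to\infty$.
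\end{enumerate}
\end{Theorem}

The first lemma uses the telescoping of nested projections known from the analysis of TT-SVD \cite{Ose11}. For $d=2$ it is the splitting used in the proof of \cite[Theorem 1]{LHZ21}.

\begin{Lemma}\label{lm:split}
If $\cA,\cA'\in\TT_\br$, then $\cD=\cA-\cA'$ is a sum of $d$ pairwise orthogonal elements of $\TT_\br$, and $\|\cD\|_F\le\sqrt d\,\xi(\cD)$.
\end{Lemma}
\begin{proof}
Let $P_0,\ldots,P_{d-1}$ be the left projections of $\cA'$ and put $P_d=0$. The tensors $\cD_k=(P_{k-1}-P_k)\cD$, $k\in[d]$, are pairwise orthogonal and sum to $\cD$. For $1\le j<k$ we have $P_j\cD_k=\cD_k$, so $\rank(\cD_k^{\langle j\rangle})\le r_j$. For $k\le j<d$ we have $\cD_k=(P_{k-1}-P_k)\cA$, and this operator acts only on the first $j$ modes. Thus $\rank(\cD_k^{\langle j\rangle})\le\rank(\cA^{\langle j\rangle})\le r_j$. Hence $\cD_k\in\TT_\br$, and \eqref{eq:proj} gives $\|\cD_k\|_F\le\xi(\cD)$.
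\end{proof}

The second lemma is a ball intersection statement in the tradition of Jung \cite{Jun01} and Kirszbraun \cite{Kir34}. Its interpolation step is the method of Wells and Williams \cite{WW75} for $L_q$ spaces. Theorem \ref{th:main} needs only $q=2$, where the lemma applies to tensors after vectorization.

\begin{Lemma}\label{lm:balls}
Let $2\le q<\infty$. Suppose that a nonempty family of real matrices $\A_i$ of the same size, and numbers $\rho_i\ge0$, satisfy $\|\A_i-\A_j\|_q^q\le\rho_i^q+\rho_j^q$ for all $i,j$. Then some real matrix $\X$ satisfies $\|\X-\A_i\|_q\le\rho_i$ for all $i$.
\end{Lemma}
\begin{proof}
Closed balls are compact, so we may assume that the family is finite. We claim that for every probability vector $\mu$, with $\bar\A=\sum_i\mu_i\A_i$,
\begin{equation}\label{eq:WW}
\sum_i\mu_i\|\A_i-\bar\A\|_q^q\le\frac12\sum_{i,j}\mu_i\mu_j\|\A_i-\A_j\|_q^q.
\end{equation}
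Granting this, consider $\phi(\X,\mu)=\sum_i\mu_i(\|\X-\A_i\|_q^q-\rho_i^q)$ for $\X$ in the convex hull of the $\A_i$. It is continuous, convex in $\X$ and linear in $\mu$. By \eqref{eq:WW} and the hypothesis, $\phi(\bar\A,\mu)\le0$. The minimax theorem gives $\min_\X\max_\mu\phi=\max_\mu\min_\X\phi\le0$, which is the assertion.

For $q=2$, \eqref{eq:WW} is the usual identity for the variance. For general $q$, pad the matrices with zeros to make them square, and let $S_q$ be the complex Schatten class of that size. Define $L:L_q(\mu\times\mu;S_q)\to L_q(\mu;S_q)$ by
\[
(Lf)(i)=\frac12\sum_j\mu_j\big(f(i,j)-f(j,i)\big).
\]
Its norm is at most $1$ for $q=\infty$. For $q=2$, put $h=Lf$ and $H(i,j)=h(i)-h(j)$. Since $h$ has mean zero, $\|H\|^2=2\|h\|^2$. Thus $2\|h\|^2=\langle f,H\rangle\le\sqrt2\|f\|\|h\|$, and the norm of $L$ is at most $2^{-1/2}$. The noncommutative Riesz--Thorin theorem \cite{PX03} gives $\|L\|_{q\to q}\le\|L\|_{2\to2}^{2/q}\|L\|_{\infty\to\infty}^{1-2/q}\le2^{-1/q}$. Taking $f(i,j)=\A_i-\A_j$ proves \eqref{eq:WW}.
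\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
(a) Given $\cB$, assign to each $\cA\in\TT_\br$ the radius $\rho_\cA=\sqrt{2d}\,\xi(\cB-\cA)$. By Lemma \ref{lm:split} and the triangle inequality for $\xi$,
\[
\|\cA-\cA'\|_F^2\le d\big(\xi(\cB-\cA)+\xi(\cB-\cA')\big)^2\le\rho_\cA^2+\rho_{\cA'}^2.
\]
By Lemma \ref{lm:balls}, the closed balls with centers $\cA$ and radii $\rho_\cA$ have a common point. Let $\check\cA(\cB)$ be the point of least norm in their intersection. It satisfies the stated bound.

(b) Apply Theorem \ref{th:embed}, with $m$ and $J$ specified below. We choose a fixed $\bb=(\bb_t)$ and a random $\y=(\y_t)$ with independent blocks.
\begin{itemize}
\item For $t\in J$, let $\bb_t=\mathbf0$, and let $\y_t$ be the first coordinate vector times a uniform random sign. Then $\Var(\y_t)=1$.
\item Indices $t\notin J$ will occur only when $r\ge3$. In that case take $N=n(r-2)$ and divide $[N]$ into $n$ groups of size $r-2$. Let every entry of $\bb_t$ be $r^{-1/2}$. Let $\y_t$ be $2r^{-1/2}$ times the indicator of a uniformly chosen group. Then
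\begin{equation}\label{eq:block}
\|\bbE\y_t\|_2^2=\frac4n\Big(1-\frac2r\Big),\qquad\Var(\y_t)=4\Big(1-\frac2r\Big)\Big(1-\frac1n\Big).
\end{equation}
\end{itemize}
The second choice is an $n$-block version of the diagonal example in \cite[Theorem 3]{LHZ21}. Define the observation
\begin{equation}\label{eq:observation}
\cB_\tau=\cA_\tau(\mathbf0)+\cT(\bb).
\end{equation}
By (ii), $\cA_\tau(\y)\in\TT_\br$. By (iii), $\cB_\tau-\cA_\tau(\y)\to\cT(\bb-\y)$. For $t\notin J$ every entry of $\bb_t-\y_t$ is $\pm r^{-1/2}$, so (i) applies to $\bb-\y$. As $\y$ takes finitely many values and $\cT$ is an isometry,
\begin{equation}\label{eq:limits}
\limsup_{\tau\to\infty}\ \max_\y\ \xi\big(\cB_\tau-\cA_\tau(\y)\big)^2\le\frac r{r-1},\qquad
\lim_{\tau\to\infty}\Var(\cA_\tau(\y))=\Var(\y).
\end{equation}
The dimensions do not depend on $\tau$, so \eqref{eq:variance} gives $R(\TT_\br)^2\ge(1-1/r)\Var(\y)$.

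With $m=d$, $J=[m]$ and $N=1$, we have $\Var(\y)=d$. This gives the first term of \eqref{eq:main-lower}. The second term vanishes for $r=2$. For $r\ge3$, take $m=\lceil d/2\rceil$, with $J=\emptyset$ if $d$ is even and $J=\{m\}$ if $d$ is odd. As $n\to\infty$,
\[
\Var(\y)\to4\Big(1-\frac2r\Big)\lfloor d/2\rfloor+|J|\ \ge\ \Big(1-\frac2r\Big)\big(d+2\lfloor d/2\rfloor\big).
\]
This proves \eqref{eq:main-lower}. The final assertion follows by letting $r\to\infty$.
\end{proof}

The next example locates the rank at which the dependence on $d$ begins.

\begin{Example}
Eisenmann and Uschmajew \cite[Theorem 1.2]{EU21} proved that a sum $\cD$ of two real rank-one tensors has spectral norm at least $(1-1/d)^{(d-1)/2}\|\cD\|_F\ge e^{-1/2}\|\cD\|_F$. When all ranks equal one, $\xi$ is the spectral norm. Using their inequality in place of Lemma \ref{lm:split} gives \eqref{eq:goal} with $C=\sqrt{2e}$ for every $d$. When all TT-ranks equal two, the proof above forces $C\ge\sqrt{d/2}$. The construction below achieves this with all $p_k\le12$.
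\end{Example}

\subsection{Proof of Theorem \ref{th:embed}}\label{sec:embed}

Property (i) will be reduced to a scalar inequality, whose shape gives the embedding its name.

\begin{Lemma}[Staircase inequality]\label{lm:stair}
Let $r\ge2$. If $\alpha_t,\beta_t,\gamma_t\in[0,1]$ and $(r-1)(\alpha_t+\beta_t)+\gamma_t\le r$ for all $t\in[m]$, then
\[
\sum_{t=1}^m\alpha_1\cdots\alpha_{t-1}\,\beta_t\,\gamma_{t+1}\cdots\gamma_m\le\frac r{r-1}.
\]
\end{Lemma}
\begin{proof}
The hypothesis says that $\beta_t\le(1-\alpha_t)+(1-\gamma_t)/(r-1)$. The sum is therefore at most
\[
\sum_{t=1}^m\alpha_1\cdots\alpha_{t-1}(1-\alpha_t)+\frac1{r-1}\sum_{t=1}^m(1-\gamma_t)\gamma_{t+1}\cdots\gamma_m.
\]
These two sums telescope to $1-\prod_t\alpha_t$ and $1-\prod_t\gamma_t$.
\end{proof}

We describe the tensors as sums over paths in a layered graph, a standard representation of tensor trains \cite{CB08}.

\begin{proof}[Proof of Theorem \ref{th:embed}]
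\emph{Step 1: the isometry.} Put $w=r-1$. The graph has layers
\begin{align*}
V_0&=\{a_1\},&V_{2t-1}&=\{a,o\}\cup[N]\quad(1\le t\le m),\\
V_{2m}&=\{f_1,\ldots,f_w,o\},&V_{2t}&=\{a_1,\ldots,a_w,f_1,\ldots,f_w,o\}\quad(1\le t<m).
\end{align*}
Its arcs and their weights are listed below, for $j\in[w]$ and $i\in[N]$. An arc is present whenever both of its endpoints are.
\begin{center}
\begin{tabular}{cc@{\qquad\qquad}cc}
\toprule
$V_{2t-2}\to V_{2t-1}$&weight&$V_{2t-1}\to V_{2t}$&weight\\
\midrule
$a_j\to a$&$1$&$a\to a_j$&$w^{-1/2}$\\
$a_j\to i$&$y_{t,i}$&$i\to f_j$&$w^{-1/2}$\\
$f_j\to o$&$1$&$o\to o$&$1$\\
$o\to o$&$1$&&\\
\bottomrule
\end{tabular}
\end{center}
For $k\in[2m]$, let mode $k$ have an orthonormal basis $\{\mathbf e_{s's}\}$ indexed by the arcs $s'\to s$ from $V_{k-1}$ to $V_k$, and write $W_k(s',s)$ for their weights. The \emph{value} of a path is the tensor product of the vectors $W_k(s',s)\mathbf e_{s's}$ along it. Let $\cT(\y)$ be the sum of the values of all paths from $V_0$ to $V_{2m}$.

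To pass from order $2m$ to order $d$, merge modes $2t-1$ and $2t$ for each $t\in J$. We keep the unmerged numbering throughout. In this numbering, $\cX\in\TT_\br$ means that $\rank(\cX^{\langle k\rangle})\le r$ for all $k\in[2m-1]$, except possibly for $k=2t-1$ with $t\in J$.

Every path from $V_0$ to $V_{2m}$ visits exactly one vertex labelled by an element of $[N]$. If this vertex is in $V_{2t-1}$, we say that the path has \emph{type} $t$. Before that vertex the path visits only vertices labelled $a$ or $a_j$. After it, the path visits one $f_j$ and then only $o$. Exactly $w^t$ paths pass through $i\in V_{2t-1}$, each with weight $y_{t,i}w^{-t/2}$. Splitting them at that vertex gives
\begin{equation}\label{eq:T}
\cT(\y)=\sum_{t=1}^m\sum_{i=1}^Ny_{t,i}\,\bu_{t,i}\otimes\bv_{t,i},
\end{equation}
where $\bu_{t,i}$ is a unit vector on the first $2t-1$ modes and $\bv_{t,i}$ is a unit vector on the others. Neither depends on $\y$. Any basis tensor occurring in $\bu_{t,i}\otimes\bv_{t,i'}$ contains exactly one arc entering $[N]$ and one leaving $[N]$, and these determine $(t,i,i')$. Hence
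\begin{equation}\label{eq:orthonormal}
\{\bu_{t,i}\otimes\bv_{t,i'}:t\in[m],\ i,i'\in[N]\}\quad\text{is orthonormal}.
\end{equation}
In particular, $\cT$ is a linear isometry.

\medskip
\emph{Step 2: proof of (i).} Let $\cX\in\TT_\br$ have $\|\cX\|_F\le1$ and left projections $P_0,\ldots,P_{2m-1}$. Since $\langle\cT(\y),\cX\rangle\le\|P_{2m-1}\cT(\y)\|_F$, it suffices to bound the latter norm.

For $s\in V_k$, let $\x_k(s)$ be the sum of the values of all paths from $V_0$ to $s$, with $\x_0(a_1)=1$. For $k\ge1$ put
\[
\z_k(s):=P_{k-1}\x_k(s)=\sum_{s'\to s}W_k(s',s)\,\big(P_{k-1}\x_{k-1}(s')\big)\otimes\mathbf e_{s's}.
\]
Distinct arcs have orthogonal basis vectors. So the vectors $\z_k(s)$, $s\in V_k$, are pairwise orthogonal, and
\[
\|\z_k(s)\|_2^2=\sum_{s'\to s}W_k(s',s)^2\,\|P_{k-1}\x_{k-1}(s')\|_2^2.
\]
For $k<2m$, nestedness gives $P_k\x_k(s)=P_k\z_k(s)$. Define $\pi_k(s)\in[0,1]$ by
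\[
\|P_k\x_k(s)\|_2^2=\pi_k(s)\,\|\z_k(s)\|_2^2,
\]
taking $\pi_k(s)=0$ if $\z_k(s)=\mathbf0$. Orthogonality of the $\z_k(s)$ implies $\sum_s\pi_k(s)\le\tr P_k=\rank(\cX^{\langle k\rangle})$. On the last layer, which has $r$ vertices, put $\pi_{2m}\equiv1$. Since $P_{2m-1}\cT(\y)=\sum_s\z_{2m}(s)$, iterating the last two displays gives
\begin{equation}\label{eq:path-sum}
\|P_{2m-1}\cT(\y)\|_F^2=\sum_{\text{paths }(s_0,\ldots,s_{2m})}\ \prod_{k=1}^{2m}W_k(s_{k-1},s_k)^2\,\pi_k(s_k).
\end{equation}

Now set
\[
\alpha_t=\frac1w\sum_{j=1}^w\pi_{2t}(a_j),\qquad\beta_t=\frac1w\sum_{j=1}^w\pi_{2t}(f_j),\qquad\gamma_t=\pi_{2t}(o),
\]
with $\alpha_m=0$. These satisfy the hypothesis of Lemma \ref{lm:stair}, because $\sum_s\pi_{2t}(s)\le r$. On the odd layers, bound $\pi_k(a)$ and $\pi_k(o)$ by $1$. The paths of type $t$ then contribute to \eqref{eq:path-sum} at most
\[
\Big(\sum_{i=1}^N\pi_{2t-1}(i)\,y_{t,i}^2\Big)\,\alpha_1\cdots\alpha_{t-1}\,\beta_t\,\gamma_{t+1}\cdots\gamma_m.
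\]
The sum in parentheses is at most $\|\y_t\|_2^2\le1$ if $t\in J$. It is at most $r\|\y_t\|_\infty^2\le1$ if $t\notin J$. Lemma \ref{lm:stair} now proves (i).

\medskip
\emph{Step 3: proof of (ii) and (iii).} Put $\tau_t=\tau^{m-t}$ for $t\in[m]$. For each $1\le t<m$ and $j\in[w]$, modify the graph as follows. Divide the weights of the arcs entering $f_j\in V_{2t}$ by $\tau_t$, and multiply the weight of the arc leaving it by $\tau_t$. Then identify the two vertices $a_j,f_j\in V_{2t}$. Every arc keeps its basis vector. Let $\cA_\tau(\y)$ be the sum of the values of all paths from the first layer to the last in the new graph.

Grouping the paths by their vertex in layer $k$ writes $\cA_\tau(\y)^{\langle k\rangle}$ as a sum of matrices of rank at most one, with one term per vertex. An inner even layer now has $r$ vertices. In layer $2t-1$ at most $2+\|\y_t\|_0$ vertices give a nonzero term. This proves (ii).

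For a path in the new graph, let $t$ be the largest index such that its vertex in layer $2t-1$ is not $o$. Such an index exists, since no arc joins $V_0$ to $o$. Let $F\subseteq[t]$ be the set of $l$ for which its vertex in layer $2l-1$ belongs to $[N]$. A path that reaches $o$ stays there, so the rescaling multiplies the weight of the path by
\[
\tau_t\Big/\prod_{l\in F}\tau_l.
\]
This includes the case $t=m$, as $\tau_m=1$. There are three cases.
\begin{itemize}
\item The paths with $F=\emptyset$ are those that use no entry of $\y$. Their values sum to $\cA_\tau(\mathbf0)$.
\item The paths with $F=\{t\}$ are exactly the original paths of type $t$, with their original weights. Summed over $t$, their values give $\cT(\y)$.
\item For every other path, $F$ contains some $l<t$, so the factor above is at most $\tau_t/\tau_l\le1/\tau$.
\end{itemize}
The number of paths is finite and independent of $\tau$, which proves (iii).
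\end{proof}

We add two remarks on Theorem \ref{th:embed}.

First, it shows that the factor $\sqrt d$ in Lemma \ref{lm:split} is optimal for every $d$, odd or even. Take $m=d$, $J=[m]$, $N=1$ and all $\y_t=1$. Then $\cD=\cA_\tau(\y)-\cA_\tau(\mathbf0)$ satisfies $\|\cD\|_F^2/\xi(\cD)^2\ge(1-1/r)d-o(1)$ as $\tau\to\infty$.

Second, the rescaling in Step 3 is a degeneration of the kind used in border-rank examples \cite{dSL08}, with a separate scale in each even layer. The large common part $\cA_\tau(\mathbf0)$ allows all $m$ blocks to vary at once within the rank constraints. The perturbation lacks this part, and Step 2 shows that a rank-$r$ train can then capture only about one block's worth of it.

\section{Lower Bounds for the Best Low-rank Approximation}\label{sec:best}

The next result shows that the loss of the truncated SVD, $\sqrt5$ against $2$, does not shrink at higher even orders. The lower bound holds however ties between best approximations are broken.

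\begin{Theorem}\label{th:best}
In the TT model, every best approximation $\widehat\cA=\cB_{\max(\br)}$ satisfies
\[
\|\widehat\cA-\cA\|_F\le2\sqrt d\,\|\cZ_{\max(\br)}\|_F.
\]
Conversely, let $d$ be even and $\varepsilon>0$. There are dimensions, a rank $\br=(r,\ldots,r)$ and a tensor $\cB$ with the following property. For every best approximation $\widehat\cA$ of $\cB$, one can write $\cB=\cA+\cZ$ with $\cA\in\TT_\br$, $\cZ\ne0$ and
\[
\|\widehat\cA-\cA\|_F\ge\big(\sqrt{5d/2}-\varepsilon\big)\|\cZ_{\max(\br)}\|_F.
\]
\end{Theorem}
\begin{proof}
Split $\cD=\widehat\cA-\cA$ into $\cD_1,\ldots,\cD_d$ by Lemma \ref{lm:split}. Optimality gives $\|\cZ-\cD\|_F\le\|\cZ\|_F$, so
\[
\|\cD\|_F^2\le2\langle\cZ,\cD\rangle\le2\xi(\cZ)\sum_k\|\cD_k\|_F\le2\sqrt d\,\xi(\cZ)\|\cD\|_F.
\]

For the converse, take $m=d/2$, $J=\emptyset$ and $r\ge3$, and let $\bb$, $\y$ and $\cB_\tau$ be as in \eqref{eq:block}--\eqref{eq:observation}. Let $\widehat\cA$ be any best approximation of $\cB_\tau$, and put $\cX=\widehat\cA-\cA_\tau(\mathbf0)$. Below, $o(1)$ refers to $\tau\to\infty$ with $n,r$ fixed, and is uniform in the choice of $\widehat\cA$.

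For any value of $\y$, the tensor $\cA_\tau(\y/2)$ lies in $\TT_\br$. Comparing $\widehat\cA$ with it gives
\[
\|\cT(\bb)-\cX\|_F^2\le\|\bb-\y/2\|_2^2+o(1)=\|\bb\|_2^2-m(1-2/r)+o(1),
\]
that is,
\begin{equation}\label{eq:gain}
2\langle\cT(\bb),\cX\rangle-\|\cX\|_F^2\ge m(1-2/r)-o(1).
\end{equation}
Let $\M_t\in\bbR^{N\times N}$ have entries $\langle\cX,\bu_{t,i}\otimes\bv_{t,i'}\rangle$. The tensor $\cA_\tau(\mathbf0)$ uses no arc entering $[N]$, so $\M_t$ is unchanged if $\cX$ is replaced by $\widehat\cA$. Thus $\M_t$ is a compression of $\widehat\cA^{\langle2t-1\rangle}$ and has rank at most $r$. By \eqref{eq:T} and \eqref{eq:orthonormal},
\[
\langle\cT(\bb),\cX\rangle=\sum_{t=1}^mr^{-1/2}\tr\M_t\le\sum_{t=1}^m\|\M_t\|_F\le\sqrt m\,\|\cX\|_F.
\]
Together with \eqref{eq:gain}, this yields $(\|\cX\|_F-\sqrt m)^2\le2m/r+o(1)$.

Now $\widehat\cA-\cA_\tau(\y)=\cX-\cT(\y)+o(1)$, and $\bbE\|\cX-\cT(\y)\|_F^2=\Var(\y)+\|\cX-\cT(\bbE\y)\|_F^2$. Using \eqref{eq:block}, we obtain
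\[
\max_\y\|\widehat\cA-\cA_\tau(\y)\|_F^2\ge4m\Big(1-\frac2r\Big)\Big(1-\frac1n\Big)+m\Big(1-\sqrt{\frac2r}-\frac2{\sqrt n}\Big)_+^2-o(1).
\]
Take $r$ and $n$ large, and then $\tau$ large. The right side is then arbitrarily close to $5m=5d/2$. The perturbation $\cZ=\cB_\tau-\cA_\tau(\y)$ is nonzero for large $\tau$, and $\xi(\cZ)^2\le r/(r-1)+o(1)$ by \eqref{eq:limits}. The claim follows.
\end{proof}

\section{Schatten-$q$ Matrix Perturbation Bounds}\label{sec:matrix}

We return to the matrix setting of \cite{LHZ21}. Here the optimal constant can be found for every fixed rank and every finite $q\ge2$.

\begin{Theorem}\label{th:matrix}
Let $2\le q<\infty$ and $1\le r\le\min\{p_1,p_2\}$. There is an estimator such that
\[
\|\check\A(\A+\Z)-\A\|_q\le2\|\Z_{\max(r)}\|_q
\]
for all $\A,\Z\in\bbR^{p_1\times p_2}$ with $\rank(\A)\le r$. Conversely, with $n=\lfloor\min\{p_1,p_2\}/r\rfloor$, every possibly randomized estimator satisfies
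\[
\sup\Big\{\bbE\|\check\A(\A+\Z)-\A\|_q:\ \rank(\A)=r,\ \|\Z_{\max(r)}\|_q\le1\Big\}\ge2-4n^{-1/q}.
\]
\end{Theorem}
\begin{proof}
The function $\xi_q(\Z)=\|\Z_{\max(r)}\|_q$ is a norm \cite[Lemma 2]{LHZ21}. If $\A$ and $\A'$ have rank at most $r$, their difference has rank at most $2r$. Therefore, for any $\B$,
\[
\|\A-\A'\|_q^q\le2\,\xi_q(\A-\A')^q\le2^q\big(\xi_q(\B-\A)^q+\xi_q(\B-\A')^q\big).
\]
Lemma \ref{lm:balls}, with radii $2\xi_q(\B-\A)$, provides $\check\A(\B)$.

For the converse, consider the first $n$ diagonal blocks of size $r\times r$. Let $\B$ equal $r^{-1/q}\I_r$ on each of them, and let $\A_i$ equal $2r^{-1/q}\I_r$ on the $i$-th one. All other entries are zero. Then $\|\A_i\|_q=2$ and $\xi_q(\B-\A_i)=1$. As in the proof of \eqref{eq:variance}, it suffices to bound $\max_i\|\X-\A_i\|_q$ from below for a fixed $\X$.

We may assume $\|\X-\A_1\|_q\le2$, so that $\|\X\|_q\le4$. The diagonal blocks $\X_i$ of $\X$ satisfy $\sum_i\|\X_i\|_q^q\le\|\X\|_q^q$ by the pinching inequality \cite{Bha97}. Hence some $i$ has $\|\X_i\|_q\le4n^{-1/q}$. For this $i$,
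\[
\|\X-\A_i\|_q\ge\|\X_i-2r^{-1/q}\I_r\|_q\ge2-4n^{-1/q}.\qedhere
\]
\end{proof}

The truncated SVD needs a constant of at least $(2^q+1)^{1/q}>2$ when $\min\{p_1,p_2\}\ge2r$ \cite[Theorem 3]{LHZ21}. It thus fails to attain the optimal constant for every $2\le q<\infty$. The restriction to finite $q$ is necessary, since $\check\A=\B$ has constant $1$ in spectral norm.

\section{Tucker Perturbation Bounds}\label{sec:tucker}

The staircase inequality also gives a lower bound for the Tucker format. The upper bound needs a different estimator, because the factor $\sqrt2$ of Theorem \ref{th:main} can now be avoided for large $d$. We project $\cB$ onto the tangent directions \cite{KL10} at a preliminary estimate, as in a Gauss--Newton step \cite{LZ23}. The work lies in bounding the bias without any condition on signal strength.

\begin{Theorem}\label{th:tucker}
Let $d\ge2$.
\begin{enumerate}
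\item[(a)] For all dimensions and Tucker ranks $\br$, there is an estimator such that
\[
\|\check\cA-\cA\|_F\le(\sqrt d+5)\|\cZ_{\max(\br)}\|_F\qquad\text{for all }\cA\in\Tuc_\br\text{ and all }\cZ.
\]
\item[(b)] Let $r\ge2$, $p_1=\cdots=p_{d-1}=2r-1$, $p_d\ge r^d$ and $\br=(r,\ldots,r,p_d)$. Then $R(\Tuc_\br)^2\ge(1-1/r)\,d$.
\item[(c)] Let $r\ge2$, $d\ge3$ and $\br=(r,\ldots,r)$. For suitable $p_k\in\{r,2r-1\}$, we have $R(\Tuc_\br)^2\ge(1-1/r)\lceil d/2\rceil$.
\end{enumerate}
Hence the optimal constant for the Tucker format lies in $[\sqrt d,\sqrt d+5]$.
\end{Theorem}
\begin{proof}
(a) Let $\cA'$ minimize $\xi(\cB-\cX)$ over the closed set of $\cX\in\Tuc_\br$. Put $\cD=\cA-\cA'$ and $\eta=\xi(\cD)$, so that $\eta\le2\xi(\cZ)$. In this part, $P_k$ and $Q_k$ act on mode $k$ and project onto the column spaces of $\cA'_{(k)}$ and $\cA_{(k)}$, respectively. Write $P=\prod_kP_k$, $Q=\prod_kQ_k$ and $P_{-k}=\prod_{l\ne k}P_l$.

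Let $T_0$ be the range of $P$, and for $k\in[d]$ let
\[
T_k=\{\cX:\ \cX_{(k)}=P_k^\perp\M\cA'_{(k)}\text{ for some }\M\in\bbR^{p_k\times p_k}\}.
\]
These linear spaces are contained in $\Tuc_\br$. They are pairwise orthogonal, since $T_k$ lies in the range of $P_k^\perp P_{-k}$. Let $\Pi$ project onto their sum, and define $\check\cA=\Pi\cB$. By \eqref{eq:proj},
\begin{equation}\label{eq:bias}
\|\check\cA-\cA\|_F^2=\|\Pi\cZ\|_F^2+\|\Pi^\perp\cA\|_F^2\le(d+1)\xi(\cZ)^2+\|\Pi^\perp\cA\|_F^2.
\end{equation}
Expand $\cA=\prod_k(P_k+P_k^\perp)\cA$. Put $\cA_k=P_k^\perp P_{-k}\cA$, and let $\cA_{\ge2}$ collect the terms with at least two complementary projections. Then
\begin{equation}\label{eq:bias-split}
\|\Pi^\perp\cA\|_F^2=\|\cA_{\ge2}\|_F^2+\sum_{k=1}^d\dist(\cA_k,T_k)^2.
\end{equation}

Choose an orthonormal basis $\{\bu_{ki}\}_i$ of the range of $Q_k$ with $\bu_{ki}^\top P_k^\perp\bu_{kj}=\omega_{ki}\delta_{ij}$, where $\omega_{ki}\in[0,1]$. Write $\cA=\sum_\bi c_\bi\bu_\bi$ with $\bu_\bi=\bu_{1i_1}\otimes\cdots\otimes\bu_{di_d}$. Let $K_\bi$ be a sum of independent Bernoulli variables with means $\omega_{1i_1},\ldots,\omega_{di_d}$, and put $\theta_\bi=\bbP(K_\bi\ge1)$. Then $QP^\perp\cA=\sum_\bi c_\bi\theta_\bi\bu_\bi$. Since $P^\perp\cA'=0$, we also have $QP^\perp\cA=Q\cD-QP\cD$. Thus \eqref{eq:proj} gives
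\begin{equation}\label{eq:theta}
\sum_\bi c_\bi^2\theta_\bi^2\le\big(\|Q\cD\|_F+\|P\cD\|_F\big)^2\le4\eta^2.
\end{equation}
Conditioning on the position of the first success shows that $\bbP(K_\bi\ge2)\le\theta_\bi^2$. Hence
\begin{equation}\label{eq:second-order}
\|\cA_{\ge2}\|_F^2=\sum_\bi c_\bi^2\,\bbP(K_\bi\ge2)\le4\eta^2.
\end{equation}

For the remaining terms, put $\x_{ki}^\top=\bu_{ki}^\top(P_{-k}\cA)_{(k)}$ and $\z_{ki}^\top=\bu_{ki}^\top\cA'_{(k)}$. Then $(\cA_k)_{(k)}=\sum_iP_k^\perp\bu_{ki}\x_{ki}^\top$, where the vectors $P_k^\perp\bu_{ki}$ are orthogonal with squared norms $\omega_{ki}$. Each matrix $P_k^\perp\bu_{ki}\z_{ki}^\top$ is the unfolding of an element of $T_k$. Subtracting it exactly when $\|\x_{ki}-\z_{ki}\|_2<\|\x_{ki}\|_2$, we get
\[
\dist(\cA_k,T_k)^2\le\sum_i\omega_{ki}\min\{\|\x_{ki}\|_2,\|\x_{ki}-\z_{ki}\|_2\}^2\le\sum_i\omega_{ki}\|\x_{ki}\|_2\|\x_{ki}-\z_{ki}\|_2.
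\]
By \eqref{eq:proj}, $\sum_i\|\x_{ki}-\z_{ki}\|_2^2=\|Q_kP_{-k}\cD\|_F^2\le\eta^2$ for each $k$. Moreover, $\omega_{ki_k}\le\theta_\bi$ and \eqref{eq:theta} give
\[
\sum_{k,i}\omega_{ki}^2\|\x_{ki}\|_2^2=\sum_\bi c_\bi^2\sum_k\omega_{ki_k}^2\prod_{l\ne k}(1-\omega_{li_l})\le\sum_\bi c_\bi^2\,\theta_\bi\,\bbP(K_\bi=1)\le4\eta^2.
\]
The Cauchy--Schwarz inequality now yields $\sum_k\dist(\cA_k,T_k)^2\le2\sqrt d\,\eta^2$. Combining this with \eqref{eq:bias}, \eqref{eq:bias-split}, \eqref{eq:second-order} and $\eta\le2\xi(\cZ)$, we conclude that
\[
\|\check\cA-\cA\|_F^2\le(d+8\sqrt d+17)\,\xi(\cZ)^2\le(\sqrt d+5)^2\xi(\cZ)^2.
\]

(b) Put $w=r-1$. Give each of the first $d-1$ modes an orthonormal basis $\ba_1,\ldots,\ba_w$, $\mathbf f_1,\ldots,\mathbf f_w$, $\mathbf o$. In the last mode choose orthonormal vectors $\mathbf g_\bj$, one for each word $\bj\in[w]^t$ with $1\le t\le d$. This is possible because $\sum_{t=1}^dw^t\le r^d$. Define the orthonormal tensors
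\begin{align*}
\cS_t&=w^{-t/2}\sum_{\bj\in[w]^t}\ba_{j_1}\otimes\cdots\otimes\ba_{j_{t-1}}\otimes\mathbf f_{j_t}\otimes\mathbf o^{\otimes(d-1-t)}\otimes\mathbf g_\bj\qquad(1\le t<d),\\
\cS_d&=w^{-d/2}\sum_{\bj\in[w]^d}\ba_{j_1}\otimes\cdots\otimes\ba_{j_{d-1}}\otimes\mathbf g_\bj.
\end{align*}
Let $\y$ be uniform on $\{\pm1\}^d$. For projections $P_k$ of rank at most $r$ on the modes $k<d$, put
\[
\alpha_k=\frac1w\sum_j\|P_k\ba_j\|_2^2,\qquad\beta_k=\frac1w\sum_j\|P_k\mathbf f_j\|_2^2,\qquad\gamma_k=\|P_k\mathbf o\|_2^2,
\]
and let $(\alpha_d,\beta_d,\gamma_d)=(0,1,1)$. Then $w(\alpha_k+\beta_k)+\gamma_k\le r$ for all $k$. The $\mathbf g_\bj$ are orthonormal, so Lemma \ref{lm:stair} gives
\[
\Big\|P_1\cdots P_{d-1}\sum_ty_t\cS_t\Big\|_F^2=\sum_{t=1}^d\alpha_1\cdots\alpha_{t-1}\beta_t\gamma_{t+1}\cdots\gamma_d\le\frac r{r-1}.
\]
Every element of $\Tuc_\br$ is fixed by some such product $P_1\cdots P_{d-1}$. Hence $\xi(\sum_ty_t\cS_t)^2\le r/(r-1)$.

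For $t<d$, let $\cS_t'$ be $\cS_t$ with $\mathbf f_{j_t}$ replaced by $\ba_{j_t}$. For $k<d$, let $G_k=\I+y_k\tau^{k-d}\sum_j\mathbf f_j\ba_j^\top$ act on mode $k$. Define
\[
\cB_\tau=\sum_{t<d}\tau^{d-t}\cS_t',\qquad\cA_\tau(\y)=G_1\cdots G_{d-1}(\cB_\tau+y_d\cS_d).
\]
In each mode $k<d$, the tensor $\cB_\tau+y_d\cS_d$ uses only the $r$ vectors $\ba_1,\ldots,\ba_w,\mathbf o$. So $\cA_\tau(\y)\in\Tuc_\br$.

Expand the product of the $G_k$ on the term $\tau^{d-t}\cS_t'$. Replacing $\ba$ by $\mathbf f$ in a set $F\subseteq[t]$ of modes produces the coefficient $\tau^{d-t}\prod_{k\in F}y_k\tau^{k-d}$. This equals $y_t$ for $F=\{t\}$, and is $O(1/\tau)$ for every other nonempty $F$. Any replacement in $\cS_d$ also has coefficient $O(1/\tau)$. Therefore $\cA_\tau(\y)-\cB_\tau\to\sum_ty_t\cS_t$ as $\tau\to\infty$. The limit has variance $d$, and \eqref{eq:variance} proves (b).

(c) Apply (b) at order $d'=\lceil d/2\rceil$, with last dimension $r^{d-d'+1}\ge r^{d'}$. Split the last mode into $d-d'+1$ modes of dimension $r$. A rank bound of $r$ on such a mode is vacuous, so the model, and hence $\xi$ and $R$, are unchanged.

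The final assertion follows from (a) and from (b) with $r\to\infty$.
\end{proof}

\section{Discussions}\label{sec:discussion}

We have determined how far the constant in \eqref{eq:LHZ} can be lowered, and what it costs to extend the bound to higher order. For tensor trains of even order, and for matrices with $2\le q<\infty$, the optimal constant is attained without knowing the noise level. Neither that knowledge nor randomization lowers it.

Several constants remain undetermined. For tensor trains of odd order, the square of the optimal constant is only known to lie in $[2d-1,2d]$. For the best TT approximation at even order, the lower bound $\sqrt{5d/2}$ is exact at $d=2$ by \cite{LHZ21}, and we do not know whether it is exact beyond that. The Tucker constant is determined up to an additive term. Theorem \ref{th:matrix} does not cover $1\le q<2$, since our proof of \eqref{eq:WW} requires $q\ge2$.

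Our estimators are defined through the norm $\xi$, and we make no claim that they can be computed efficiently. In particular, the upper bounds do not replace the algorithmic guarantees of \cite{LRYZ21,ZZZW22}, whereas the lower bounds apply to every algorithm. It would also be interesting to know whether \eqref{eq:goal} can hold with a constant depending only on $d$ for tensor networks with cycles, where the nested projections of Lemma \ref{lm:split} are not available.

\end{document}
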